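\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newdefinition{df}{Definition}
\newdefinition{rmk}{Remark}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\widehat{\mathcal{D}}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{Minimax testing of $k$-monotonicity of a discrete distribution, uniformly in the order $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Giguelay and Huet established the asymptotic level and power of tests of $k$-monotonicity for finitely supported distributions. In the worst case, their power condition requires about $4^k/\rho^2$ observations to detect a $k$th difference equal to $-\rho$. We show that a least-squares test holds its level for every sample size and every support. It attains the minimax separation up to a factor $O(k^3)$, and up to a logarithmic factor against the $(k-1)$-monotone alternatives of Giguelay and Huet. For these alternatives we find the exact exponent of the optimal sample size. When $\rho\le k^{-a}$ for some $a>1$ and $\log(1/\rho)=o(k)$, this sample size is $\exp\{(\pi+o(1))\sqrt{2k\log(1/\rho)}\}$. The full factor $4^k$ appears only when $\rho$ reaches $(\sqrt2e^{-\pi/4})^k$. We give consequences for estimating the degree of monotonicity and the number of classes in a population.
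\end{abstract}

\maketitle

\section{Introduction}

Shape constraints make it possible to model count data without choosing a parametric family. The constraint of $k$-monotonicity, which is monotonicity for $k=1$ and convexity for $k=2$, describes distributions that fall quickly near the origin. Lef\`evre and Loisel~\cite{LL} represented these distributions as mixtures of splines, and Giguelay~\cite{G} studied their least-squares estimation. Durot et al.~\cite{DHKR} for $k=2$, then Giguelay and Huet~\cite{GH} for general $k$, used the constraint to estimate the number of classes in a population. The estimate depends strongly on $k$, so the constraint has to be tested.

Giguelay and Huet~\cite{GH} reject $k$-monotonicity when an empirical $k$th difference is too negative. For a fixed distribution with finite support, their Theorems~1 and~2 give the asymptotic level and a sufficient condition for power against $(k-1)$-monotone alternatives. Balabdaoui and Di Noia~\cite{BD}, who impose the constraint only inside the support, obtained a less conservative calibration and a non-asymptotic power condition. In the worst case both power conditions require a sample size that grows like $4^k$, up to powers of $k$. For small $k$ other methods exist. Balabdaoui et al.~\cite{BDK} tested convexity by means of the least-squares projection. For monotonicity, Acharya et al.~\cite{ADK} considered separation in total variation, and Wang and Ramdas~\cite{WR} built sequential tests.

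The simulations in~\cite{GH} show a rapid loss of power as $k$ grows. Their authors ask whether the problem or the procedure is responsible, and suggest that a projection test might do better. We answer this question in the minimax sense, with their own measure of separation. Every test needs a sample size that is superpolynomial in $k$. However, against violations of polynomial size, the projection test needs only $\exp\{O(\sqrt{k\log k})\}$ observations, and it achieves the best constant in the exponent.

The reduction of a minimax problem to a modulus of continuity goes back to Donoho and Liu~\cite{DL}; see Polyanskiy and Wu~\cite{PW} for problems on unseen species. We compute the modulus by relaxing it to a Hilbert space problem that can be diagonalised, as Brown and Grabovsky~\cite{BG} did for the extrapolation of completely monotone functions. The diagonalisation uses the weight of the continuous dual Hahn polynomials~\cite{W,KLS}, which Kalvoda and \v S\v tov\'\i\v cek~\cite{KS} applied to matrices of Hilbert type. The scale $\sqrt{k\log(1/\rho)}$ is also familiar from approximate inclusion--exclusion~\cite{KLSa}.

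The test, its level, its power and the lower bounds are presented in Section~\ref{test.st}. Section~\ref{deg.st} deals with the degree of monotonicity, and Section~\ref{N.st} with the number of classes. We conclude in Section~\ref{concl.st}. Section~\ref{proofs.st} contains the proofs.

\section{Testing $k$-monotonicity}\label{test.st}

Sequences are indexed by $\N=\{0,1,\ldots\}$. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $\ell^2$ and $\ell^1$ norms, and $e_\ell$ for the unit mass at $\ell$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

\begin{df}
For $k\ge0$ let $\nabla^ku_j=\sum_{i=0}^k(-1)^i\binom ki u_{j+i}$. A summable sequence $u$ is $k$-monotone if $\nabla^ku_j\ge0$ for all $j\in\N$. The set of $k$-monotone distributions on $\N$, with finite or infinite support, is denoted by $\M_k$.
\end{df}

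For summable $u$ and $k\ge1$ we have $\nabla^{k-1}u_j=\sum_{i\ge j}\nabla^ku_i$. Hence $k$-monotonicity implies $h$-monotonicity for all $h\le k$. The set $\M_0$ contains all distributions. Put
\[
(\Pi_ku)_\ell=\binom{k+\ell}{k}\nabla^ku_\ell,\qquad
Q^k_\ell(j)=\frac{\binom{k-1+\ell-j}{k-1}}{\binom{k+\ell}{k}}\,\mathbf 1\{j\le\ell\},
\]
with $Q^0_\ell=e_\ell$. Then $Q_\ell^k\in\M_k$ and $\Pi_kQ^k_\ell=e_\ell$. For $k\ge1$, $Q^k_\ell(j)\le k/(k+\ell)$. Every $k$-monotone sequence satisfies
\begin{equation}\label{mix.eq}
u=\sum_{\ell\ge0}(\Pi_ku)_\ell\,Q^k_\ell,\qquad \|\Pi_ku\|_1=\|u\|_1;
\end{equation}
see~\cite{LL} or~\cite[Property~2]{G}.

We observe an i.i.d.\ sample $X_1,\ldots,X_d$ from $p$, with relative frequencies $f$. For $k\ge1$ we test $H^k:p\in\M_k$. As in~\cite{GH}, the departure from $H^k$ is measured by
\[
V_k(p)=\sup_{j\ge0}\,(-\nabla^kp_j).
\]
The alternatives are taken in $\M_h$, where $0\le h<k$. The case $h=0$ imposes no restriction, and $h=k-1$ is the case of~\cite[Theorem~2]{GH}. In the latter case, (\ref{mix.eq}) gives
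\begin{equation}\label{trivial.eq}
V_k(p)\le\sup_{j\ge0}\nabla^{k-1}p_{j+1}\le 1/k\qquad(p\in\M_{k-1}).
\end{equation}

\subsection{The testing procedure and its theoretical properties}

We use the following notation.
\begin{itemize}
\item The error probabilities are $\alpha,\beta\in(0,1/4]$, and $n=d/\log(1/(\alpha\beta))$.
\item For $t\ge0$, $P_0(t)=1$ and
\[
P_k(t)=\prod_{i=1}^k\frac{(i-\frac12)^2+t^2}{i^2},\qquad
w(t)=\frac{2\pi t\sinh(\pi t)}{\cosh^2(\pi t)} .
\]
\item The separation rate is
\[
R_{h,k}(n)=\left(\int_0^\infty\frac{P_k(t)^2}{n+P_h(t)}\,w(t)\,dt\right)^{1/2}.
\]
\end{itemize}

\paragraph{Testing procedure}
Procedure {\bf LS} rejects $H^k$ when
\[
\D^k>1+\sqrt{\log(1/\alpha)},\qquad\text{where }\ \D^k=\sqrt d\,\inf_{q\in\M_k}\|f-q\| .
\]
It does not depend on $h$ or on the support. The computation of the projection is treated in~\cite{G}.

\begin{theo}\label{level.th}
{\bf Level of the test.} For all $d\ge1$, $k\ge1$ and $p\in\M_k$, Procedure {\bf LS} rejects $H^k$ with probability at most $\alpha$.
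\end{theo}

\begin{theo}\label{power.th}
{\bf Power of the test.} Let $d\ge1$, $0\le h<k$ and $p\in\M_h$. If
\[
V_k(p)\ge3R_{h,k}(n),
\]
then Procedure {\bf LS} rejects $H^k$ with probability at least $1-\beta$. Moreover, $R_{h,k}(n)^2\le\binom{2k}{k}/n$.
\end{theo}

Theorem~\ref{level.th} follows from a standard concentration inequality. The point of Theorem~\ref{power.th} is that $R_{h,k}(n)^2$ can be exponentially smaller than $\binom{2k}{k}/n$. To describe it, put
\[
E_k(t)=\frac12\int_k^\infty\log\Big(1+\frac{t^2}{x^2}\Big)dx,\qquad
I(s)=s\arctan s-\tfrac12\log(1+s^2).
\]
Then $E_0(t)=\pi t/2$. For $k\ge1$, $E_k(t)=kI(t/k)$ and $E_k'(t)=\arctan(t/k)$.

\begin{prop}\label{R.pr}
Let $0\le h<k$, $n\ge1$ and
\[
G(t)=\min\Big\{\frac{\pi t-\log n}{2},\,E_h(t)\Big\}-2E_k(t).
\]
Then $\big|\log R_{h,k}(n)-\max_{0\le t\le k}G(t)\big|\le C\log(2k)$.
\end{prop}

\subsection{Optimality of the procedure}

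Let $\rho^*_{h,k}$ be the infimum of the $\rho>0$ for which some test based on $d$ observations, possibly randomised, has level $\alpha$ on $\M_k$ and power at least $1-\beta$ on $\{p\in\M_h:V_k(p)\ge\rho\}$.

\begin{theo}\label{lower.th}
{\bf Minimax separation.} For all $0\le h<k$ and $n\ge1$,
\[
c\,k^{-3}R_{h,k}(n)\le\rho^*_{h,k}\le3R_{h,k}(n).
\]
\end{theo}

For $h=k-1$ we have a more precise result. Let $x_c=I(1)=\frac\pi4-\frac12\log2$, and define $\Phi$ by
\[
\Phi(I(s))=\pi s-2I(s)\quad(0\le s\le1),\qquad
\Phi(x)=\log4+2x\quad(x\ge x_c).
\]
The two formulas agree at $x_c$, and $\Phi'(I(s))=\pi/\arctan s-2$ decreases to $2$ as $s\uparrow1$. Thus $\Phi$ is an increasing concave bijection of $[0,\infty)$. It satisfies $\Phi(x)<\log4+2x$ for $x<x_c$, and $\Phi(x)\sim\pi\sqrt{2x}$ as $x\to0$.

\begin{theo}\label{sharp.th}
{\bf The case of $(k-1)$-monotone alternatives.} For $k\ge1$ and $n\ge1$ let
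\[
\Lambda=k\,\Phi^{-1}\Big(\frac{\log n}{k}\Big),\qquad L=\max\{\Lambda,\log(k+1)\}.
\]
Then $R_{k-1,k}(n)\le Ce^{-\Lambda}$ and
\[
\frac{c\,e^{-L}}{\min\{k,L\}^{C}}\le\rho^*_{k-1,k}\le Ce^{-L}.
\]
The upper bound is attained by Procedure {\bf LS}.
\end{theo}

The lower bounds in Theorems~\ref{lower.th} and~\ref{sharp.th} use only distributions on $\{0,\ldots,2k^2-1\}$. They therefore also hold in the finite support setting of~\cite{GH}.

Let $d^*(k,\rho)$ be the least sample size for which some test has level $\alpha$ on $\M_k$ and power at least $1-\beta$ on $\{p\in\M_{k-1}:V_k(p)\ge\rho\}$. By~(\ref{trivial.eq}), only $\rho\le1/k$ is of interest.

\begin{cor}\label{size.co}
{\bf Optimal sample size.} Fix $\alpha$, $\beta$ and $a>1$. As $k\to\infty$, uniformly in $0<\rho\le k^{-a}$,
\[
\log d^*(k,\rho)=(1+o(1))\,k\,\Phi\Big(\frac{\log(1/\rho)}{k}\Big),
\]
and the same holds for the sample size needed by Procedure {\bf LS}. In particular, if $\log(1/\rho)=o(k)$, then
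\[
d^*(k,\rho)=\exp\Big\{(\pi+o(1))\sqrt{2k\log(1/\rho)}\Big\}.
\]
\end{cor}

\subsection{Comparison with earlier procedures}

Let $\tau$ be the maximum of the support of $p$. With the null hypothesis written as $H^k$, the less demanding of the two conditions in~\cite[Theorem~2]{GH} is that, for some $j$,
\begin{equation}\label{GH.eq}
-\nabla^kp_j\ge\frac{\zeta_j}{\sqrt d}\Big(\sqrt{2\log(\tau/\alpha)}+\sqrt{2\log(1/\beta)}\Big),
\end{equation}
where $\zeta_j^2=\sum_i\binom ki^2p_{j+i}-(\nabla^kp_j)^2$. The conclusion there is asymptotic. Theorem~4 of~\cite{BD} needs a violation of at least $\binom{2k}{k}^{1/2}d^{-1/2}$ times a Gaussian quantile that grows with the support. It also needs a minimal sample size that depends on the support and on the smallest probability. Theorems~\ref{level.th} and~\ref{power.th} hold for every $d$ and involve neither quantity.

To see the gain in $k$, take $\rho\le1/(2k)$ and
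\[
p=k\rho\,Q_1^{k-1}+(1-k\rho)\,Q^k_{k^2}\in\M_{k-1}.
\]
The only negative difference of order $k$ is $\nabla^kp_0=-\rho$, and $p_i\ge c/k$ for $i\le k$. For large $k$, condition~(\ref{GH.eq}) thus requires $d\ge c\,4^kk^{-3/2}\rho^{-2}$. When $\rho=k^{-2}$, Procedure {\bf LS} needs at most $\exp\{(2\pi+o(1))\sqrt{k\log k}\}$ observations. The gain remains exponential in $k$ when $\rho=b^k$ with $e^{-x_c}<b<1$, where $e^{-x_c}=\sqrt2e^{-\pi/4}\approx0.645$. For $b\le e^{-x_c}$, no test improves the worst-case exponent of $4^k/\rho^2$.

\begin{rmk}
Our bounds are uniform over $\M_h$. For a particular $p$ with small $\zeta_j$, condition~(\ref{GH.eq}) may be the less demanding one. Procedure {\bf LS} is also conservative, and we make no claim about its relative power for small $k$.
\end{rmk}

\section{Estimating the degree of monotonicity}\label{deg.st}

The statistic $\D^k$ is nondecreasing in $k$, and $\D^0=0$. We can therefore define, with no upper bound on $k$ and no correction for multiplicity,
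\[
\widehat k=\sup\big\{k\ge0:\D^k\le1+\sqrt{\log(1/\alpha)}\big\}\in\N\cup\{\infty\}.
\]
The event $\{\widehat k<k\}$ is the rejection of $H^k$. Theorems~\ref{level.th} and~\ref{power.th} thus give a finite-sample counterpart of~\cite[Theorem~3]{GH}.

\begin{cor}
Let $d\ge1$ and $p\in\M_k$. Then $\P(\widehat k<k)\le\alpha$. If in addition $V_{k+1}(p)\ge3R_{k,k+1}(n)$, then $\P(\widehat k>k)\le\beta$.
\end{cor}

Any estimator that has the first property for all $k$ defines a test of $H^{k+1}$ of level $\alpha$. The separation condition is therefore optimal in the sense of Theorem~\ref{sharp.th}.

\section{Estimating the number of classes}\label{N.st}

In the model of~\cite{GH}, a population has $N$ classes whose abundances are i.i.d.\ with a distribution $p\in\M_k$ such that $\nabla^kp_0=0$. Let $S_j$ be the number of classes with abundance $j$. Only $S_1,S_2,\ldots$ are observed. Let $D=\sum_{j\ge1}S_j$, and let $\widetilde p^{\,+}$ be the least-squares projection of $(S_j/D)_{j\ge1}$ on the $k$-monotone distributions on $\{1,2,\ldots\}$; see~\cite{G}. Two estimators are proposed in~\cite{GH}:
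\[
\widehat N=D-\sum_{i=1}^k(-1)^i\binom kiS_i,\qquad
\widetilde N=D-D\sum_{i=1}^k(-1)^i\binom ki\widetilde p^{\,+}_i .
\]
We set $\widetilde N=0$ if $D=0$. The variance of $\widehat N/N$ is $N^{-1}\sum_{i=0}^k\binom ki^2p_i$, which is of order $4^kk^{-3/2}/N$ for $p=Q^k_{k^2}$. The estimator $\widetilde N$ was assessed there by simulation. It obeys a much smaller bound.

\begin{theo}\label{N.th}
Let $R=R_{k-1,k}\big(N/(1+\sqrt{\log(1/\alpha)})^2\big)$. If $R\le1/3$, then
\[
\P\big(|\widetilde N/N-1|>12R\big)\le\alpha .
\]
\end{theo}

By Theorem~\ref{sharp.th}, $\widetilde N/N$ tends to $1$ in probability, uniformly in $p$, as soon as $(\log N)/\sqrt k\to\infty$.

\section{Conclusion}\label{concl.st}

A single least-squares test of $k$-monotonicity is valid for every sample size and support. It is minimax up to a factor $O(k^3)$ against all the classes $\M_h$, $h<k$, at once. Against $(k-1)$-monotone alternatives, the logarithm of the sample size it needs is asymptotically optimal, including the constant. The loss of power for large $k$ is thus partly intrinsic, but the factor $4^k$ can be avoided unless the violation is exponentially small. We have not removed the remaining factors in Theorems~\ref{lower.th} and~\ref{sharp.th}, and we have not proved a lower bound for estimating $N$.

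\section{Proofs}\label{proofs.st}

Integrals without limits are taken over $t\in[0,\infty)$.

\subsection{Proof of Theorem~\ref{level.th}}

We have $\E\|f-p\|^2\le1/d$, and changing one observation changes $\|f-p\|$ by at most $\sqrt2/d$. McDiarmid's inequality~\cite{M} states that a function of independent variables with differences bounded by $c_1,\ldots,c_d$ exceeds its mean by more than $y$ with probability at most $\exp(-2y^2/\sum c_i^2)$. Hence, for every distribution $p$,
\begin{equation}\label{conc.eq}
\P\big(\sqrt d\,\|f-p\|>1+\sqrt x\big)\le e^{-x}\qquad(x>0).
\end{equation}
If $p\in\M_k$, then $\D^k\le\sqrt d\,\|f-p\|$, and the result follows. \qed

\subsection{Proof of Theorem~\ref{power.th}}

Let $b^r$ be the sequence $b^r_j=(-1)^j\binom rj$, so that $\nabla^ru_0=\langle b^r,u\rangle$. The $b^r$ form a basis of the finitely supported sequences, and the $P_r$ form a basis of the even polynomials. Let $u\mapsto u^\sharp$ be the linear bijection that maps $b^r$ to $P_r$. It maps the sequences supported in $\{0,\ldots,\ell\}$ onto the even polynomials of degree at most $2\ell$.

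\begin{lem}\label{iso.le}
For all $h\ge0$ and all finitely supported $u,v$,
\[
\langle\Pi_hu,\Pi_hv\rangle=\int u^\sharp v^\sharp P_h\,w .
\]
Moreover, $\int P_kw=1$ and $\int P_k^2w=\binom{2k}{k}$.
\end{lem}

\noindent{\it Proof.}
For $a_1,a_2,a_3>0$, the continuous dual Hahn weight has total mass
\[
\frac1{2\pi}\int\left|\frac{\Gamma(a_1+it)\Gamma(a_2+it)\Gamma(a_3+it)}{\Gamma(2it)}\right|^2dt
=\Gamma(a_1+a_2)\Gamma(a_1+a_3)\Gamma(a_2+a_3);
\]
see~\cite{W} or~\cite[Eq.~(9.3.2)]{KLS}. The recurrence and reflection formulas for $\Gamma$ give
\[
P_r(t)=\frac{|\Gamma(r+\frac12+it)|^2}{r!^2\,|\Gamma(\frac12+it)|^2},\qquad
w(t)=\frac{|\Gamma(\frac12+it)|^6}{2\pi\,|\Gamma(2it)|^2}.
\]
Taking $(a_1,a_2,a_3)=(r+\frac12,s+\frac12,h+\frac12)$, we obtain
\begin{equation}\label{triple.eq}
\int P_rP_sP_h\,w=\binom{r+s}{r}\binom{r+h}{h}\binom{s+h}{h}.
\end{equation}
Vandermonde's identity gives $\langle b^r,b^s\rangle=\binom{r+s}{r}$ and $\nabla^hb^r_\ell=(-1)^\ell\binom{r+h}{\ell+h}$. The latter formula means that $\Pi_hb^r=\binom{r+h}{h}b^r$. So the right side of~(\ref{triple.eq}) equals $\langle\Pi_hb^r,\Pi_hb^s\rangle$, and the first claim follows by bilinearity. The other two are special cases of~(\ref{triple.eq}). \qed

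\begin{lem}\label{stab.le}
Let $0\le h<k$ and $n>0$. For all $h$-monotone sequences $u,v$,
\[
\sup_{j\ge0}|\nabla^k(u-v)_j|\le R_{h,k}(n)\,\big(n\|u-v\|^2+\|u\|_1^2+\|v\|_1^2\big)^{1/2}.
\]
\end{lem}

\noindent{\it Proof.}
Deleting the first $j$ terms of $u$ and $v$ preserves $h$-monotonicity and does not increase the right side. So it suffices to treat $j=0$. The partial sums in~(\ref{mix.eq}), written for the order $h$, are $h$-monotone and converge in $\ell^1$. We may thus assume that $u$ and $v$ have finite support.

Let $z=u-v$. Lemma~\ref{iso.le} and the Cauchy--Schwarz inequality give
\begin{align*}
|\nabla^kz_0|^2=\Big|\int z^\sharp P_k\,w\Big|^2
&\le R_{h,k}(n)^2\int(z^\sharp)^2(n+P_h)\,w\\
&=R_{h,k}(n)^2\big(n\|z\|^2+\|\Pi_hz\|^2\big).
\end{align*}
Since $\Pi_hu$ and $\Pi_hv$ are nonnegative, $\|\Pi_hz\|^2\le\|\Pi_hu\|_1^2+\|\Pi_hv\|_1^2$. We conclude by~(\ref{mix.eq}). \qed

\medskip
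We now prove the theorem. Suppose that $H^k$ is accepted and that $\sqrt d\,\|f-p\|\le1+\sqrt{\log(1/\beta)}$. Then
\[
\sqrt n\inf_{q\in\M_k}\|p-q\|\le\frac{2+\sqrt{\log(1/\alpha)}+\sqrt{\log(1/\beta)}}{\sqrt{\log(1/(\alpha\beta))}}
\le\frac2{\sqrt{\log16}}+\sqrt2<\sqrt7 .
\]
So some $q\in\M_k\subset\M_h$ satisfies $n\|p-q\|^2<7$. Lemma~\ref{stab.le} gives
\[
V_k(p)\le\sup_j|\nabla^k(p-q)_j|<3R_{h,k}(n),
\]
contrary to the assumption. By~(\ref{conc.eq}), acceptance has probability at most $\beta$. The bound on $R_{h,k}(n)$ follows from $\int P_k^2w=\binom{2k}{k}$. \qed

\subsection{Proof of Proposition~\ref{R.pr}}

We first show that, uniformly in $k\ge0$ and $t>0$,
\begin{equation}\label{asy.eq}
P_k(t)\asymp\frac{e^{\pi t-2E_k(t)}}{k+1},\qquad w(t)\asymp t\min\{t,1\}\,e^{-\pi t}.
\end{equation}
The claims for $w$ and for $k=0$ are immediate. Let $k\ge1$ and $\varphi(x)=\log(1+t^2/x^2)$. The product formula for $\cosh$ gives
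\[
P_k(t)=P_k(0)\cosh(\pi t)\exp\Big\{-\sum_{i>k}\varphi(i-\tfrac12)\Big\},
\]
where $P_k(0)=\binom{2k}{k}^216^{-k}\asymp1/k$. Since $|\varphi''(x)|\le4/x^2$, the midpoint rule shows that the sum differs from $\int_k^\infty\varphi=2E_k(t)$ by at most $\frac16\sum_{i\ge1}i^{-2}$. This proves~(\ref{asy.eq}).

It follows that the integrand defining $R_{h,k}(n)^2$ lies between
\[
c\,k^{-2}\,t\min\{t,1\}\,e^{2G(t)}\quad\text{and}\quad C\,t\,e^{2G(t)}.
\]
The function $G$ is $\pi$-Lipschitz, and $G'(t)\le\pi/2-2\arctan(t/k)$ almost everywhere. So $G'\le0$ on $[k,\infty)$ and $G'\le-1/2$ on $[2k,\infty)$. If $t^*$ maximises $G$ on $[0,k]$, we get $R_{h,k}(n)^2\le Ck^2e^{2G(t^*)}$. Integrating over $[t^*+1,t^*+2]$ only, we get $R_{h,k}(n)^2\ge ck^{-2}e^{2G(t^*)}$. \qed

\subsection{Tools for the lower bounds}

Products of sequences are taken termwise. By induction on $s$ we have the Leibniz rule
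\begin{equation}\label{leib.eq}
\nabla^s(vu)_\ell=\sum_{r=0}^s\binom sr\,\nabla^ru_\ell\;\nabla^{s-r}v_{\ell+r}.
\end{equation}
Fix $k\ge1$, and put
\[
m=2k^2,\qquad\chi_j=(1-j/m)_+^k .
\]
The sequence $\chi$ is $k$-monotone, because $\nabla^k\chi_j$ is an average of $(-1)^k$ times the $k$th derivative of $x\mapsto(1-x/m)_+^k$. Also $\chi_k\ge1-k^2/m=1/2$ and $\|\chi\|_1\le1+m/(k+1)\le2k$.

\paragraph{The perturbations}
Let $\psi^r_\ell=(Q^r_\ell)^\sharp$, an even polynomial of degree $2\ell$. By Lemma~\ref{iso.le}, the family $(\psi^r_\ell)_{\ell\ge0}$ is orthonormal for the weight $P_rw$.

\begin{lem}\label{pert.le}
Let $g\ge0$ be a measurable function on $[0,\infty)$ that is bounded by a polynomial. Define the sequence $\delta$ by $\delta_j=\int g\,e_j^\sharp\,w$. Then, for all $r,\ell\ge0$,
\begin{gather}
(\Pi_r\delta)_\ell=\int g\,\psi^r_\ell P_r\,w,\qquad\|\Pi_r\delta\|^2\le\int g^2P_r\,w,\label{bessel.eq}\\
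\nabla^k(\chi\delta)_0\ge\frac12\int g\,P_k\,w,\label{signal.eq}\\
\|\Pi_k(\chi\delta)\|_1\le\sum_{i\ge0}|(\Pi_k\delta)_i|\min\Big\{1,\frac{2k^2}{k+i}\Big\}.\label{l1.eq}
\end{gather}
\end{lem}

\noindent{\it Proof.}
Let $z$ be the finitely supported sequence such that $\langle z,u\rangle=(\Pi_ru)_\ell$ for all $u$. For finitely supported $u$, Lemma~\ref{iso.le} gives
\[
\int z^\sharp u^\sharp w=\langle\Pi_rQ^r_\ell,\Pi_ru\rangle=\int\psi^r_\ell\,u^\sharp P_r\,w .
\]
As $u^\sharp$ is an arbitrary even polynomial, $z^\sharp=\psi^r_\ell P_r$. Since $\langle z,\delta\rangle=\int gz^\sharp w$, this proves the identity in~(\ref{bessel.eq}). The inequality there is Bessel's inequality.

In particular, $\nabla^r\delta_0=\int gP_rw\ge0$ for all $r$. All the terms in the expansion~(\ref{leib.eq}) of $\nabla^k(\chi\delta)_0$ are therefore nonnegative. Keeping only the term $\chi_k\nabla^k\delta_0$ gives~(\ref{signal.eq}).

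By~(\ref{bessel.eq}), both $\delta$ and $\theta=\Pi_k\delta$ are in $\ell^2$. Since $Q^k_i(j)\le\mathbf 1\{i\ge j\}\,k/(k+i)$, the series $\sum_i\theta_iQ^k_i(j)$ converges absolutely and tends to $0$ as $j\to\infty$. Its difference with $\delta_j$ is annihilated by $\nabla^k$, so it is a polynomial in $j$ that tends to $0$. Hence $\delta=\sum_i\theta_iQ^k_i$. By~(\ref{leib.eq}), each $\chi Q^k_i$ is $k$-monotone. Thus, by~(\ref{mix.eq}),
\[
\|\Pi_k(\chi Q^k_i)\|_1=\|\chi Q^k_i\|_1\le\min\{1,\;2k\cdot k/(k+i)\},
\]
and~(\ref{l1.eq}) follows. \qed

\paragraph{The null distribution}
Let $\xi_j=1/(j+1)=\int_0^1x^jdx$. The beta integral gives $(\Pi_r\xi)_\ell=1/(\ell+r+1)$. By~(\ref{leib.eq}), $\chi\xi$ is $k$-monotone. So is
\[
v^0=\chi\xi-\big(\nabla^k(\chi\xi)_0\big)\,e_0,
\]
and $\nabla^kv^0_0=0$. Since $v^0_0\ge v^0_1=\chi_1/2\ge1/4$, we have
\begin{equation}\label{v0.eq}
v^0_j\ge\frac{\chi_j}{2m}\quad(j\in\N),\qquad\|v^0\|_1\le1+\log m .
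\end{equation}

\begin{lem}\label{two.le}
Let $n\ge1$. Let $v\ge v^0$ be a $k$-monotone sequence supported in $\{0,\ldots,m-1\}$, with $\nabla^kv_0=0$. Let $\delta$ be a sequence such that $\sqrt n\,\|\delta\|\le1/(40k^2)$ and $v-\chi\delta$ is $h$-monotone. Then
\[
\rho^*_{h,k}\ge\frac{\nabla^k(\chi\delta)_0}{2\|v\|_1}.
\]
\end{lem}

\noindent{\it Proof.}
We may assume that $\nabla^k(\chi\delta)_0>0$. Let $\varepsilon=1/(10\sqrt n)$. By~(\ref{v0.eq}), $|\chi_j\delta_j|\le\varepsilon v_j$ for all $j$. Let $q\in\M_k$ and $p\in\M_h$ be the distributions proportional to $v$ and to $v-\chi\delta$. Then $V_k(p)\ge\nabla^k(\chi\delta)_0/(2\|v\|_1)$.

On the common support, $|p_j/q_j-1|$ and $|q_j/p_j-1|$ are at most $2\varepsilon/(1-\varepsilon)$. Bounding each Kullback--Leibler divergence by the $\chi^2$ divergence, we get
\begin{equation}\label{kl.eq}
d\,\KL(q,p)+d\,\KL(p,q)\le10\,d\varepsilon^2=\tfrac1{10}\log(1/(\alpha\beta)).
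\end{equation}
Suppose that a test has level $\alpha$ at $q$ and power $1-\beta$ at $p$. The data processing inequality gives
\[
d\,\KL(q,p)\ge(1-\alpha)\log(1/\beta)-\log2\ge\tfrac14\log(1/\beta).
\]
In the same way $d\,\KL(p,q)\ge\frac14\log(1/\alpha)$. This contradicts~(\ref{kl.eq}), so $\rho^*_{h,k}\ge V_k(p)$. \qed

\subsection{Proof of Theorem~\ref{lower.th}}

The upper bound follows from Theorems~\ref{level.th} and~\ref{power.th}. For the lower bound, write $R=R_{h,k}(n)$ and $\eta=1/(40k^{5/2})$. Apply Lemma~\ref{pert.le} to
\[
g=\frac{\eta\,P_k}{R\,(n+P_h)} .
\]
We have $\int g^2(n+P_h)w=\eta^2$ and $\int gP_kw=\eta R$. Therefore $\sqrt n\,\|\delta\|\le\eta$ and $\nabla^k(\chi\delta)_0\ge\eta R/2$.

Since $i^2/(i-\frac12)^2\le(4i+1)/(4i-3)$, we have $P_r\le(4h+1)P_h\le4kP_h$ for $r\le h$. So~(\ref{bessel.eq}) gives
\begin{equation}\label{small.eq}
|(\Pi_r\delta)_\ell|\le2\sqrt k\,\eta=\frac1{20k^2}\qquad(r\le h,\ \ell\in\N).
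\end{equation}
We check that $\nabla^h(v^0-\chi\delta)_\ell\ge0$ for every $\ell$.
\begin{itemize}
\item For $\ell\ge m$ this quantity is zero.
\item For $1\le\ell<m$ it equals $\nabla^h(\chi(\xi-\delta))_\ell$. For $r\le h$ we have $(\Pi_r\xi)_\ell\ge1/(3k^2)$, so $\nabla^r(\xi-\delta)_\ell\ge0$ by~(\ref{small.eq}). We conclude by~(\ref{leib.eq}).
\item For $\ell=0$, the $(h+1)$-monotonicity of $v^0$ and~(\ref{leib.eq}) give
\[
\nabla^hv^0_0\ge\nabla^hv^0_1\ge\chi_{h+1}\nabla^h\xi_1\ge\frac1{2(h+1)(h+2)}\ge\frac1{4k^2}.
\]
On the other hand $\sum_r\binom hr\nabla^{h-r}\chi_r=\chi_0=1$, with nonnegative terms. So~(\ref{leib.eq}) and~(\ref{small.eq}) give $|\nabla^h(\chi\delta)_0|\le1/(20k^2)$.
\end{itemize}
Lemma~\ref{two.le} applies with $v=v^0$ and yields
\[
\rho^*_{h,k}\ge\frac{\eta R}{4(1+\log m)}\ge c\,k^{-3}R .
\]
\qed

\subsection{Proof of Theorem~\ref{sharp.th}}

Write $R=R_{k-1,k}(n)$ and $\rho^*=\rho^*_{k-1,k}$.

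\paragraph{Upper bound}
If $\Lambda\ge kx_c$, then $n=4^ke^{2\Lambda}$, and $R^2\le\binom{2k}{k}/n\le e^{-2\Lambda}$.

If $\Lambda<kx_c$, let $T\in[0,k]$ satisfy $E_k(T)=\Lambda$, so that $\log n=\pi T-2\Lambda$. Since $P_k/P_{k-1}\le1+t^2/k^2$, the estimates~(\ref{asy.eq}) give
\[
R^2\le\frac Cn\int_0^T\frac t{k^2}\,e^{\pi t-4E_k(t)}dt
+C\int_T^\infty\Big(1+\frac{t^2}{k^2}\Big)\frac tk\,e^{-2E_k(t)}dt .
\]
The function $\pi t-4E_k(t)$ is nondecreasing on $[0,k]$. So the first term is at most $Ce^{\pi T-4\Lambda}/n=Ce^{-2\Lambda}$. In the second term, the interval $[T,k]$ contributes at most $Ce^{-2\Lambda}$, because $t/k\le\frac4\pi E_k'(t)$ there. For $t=k+y$ with $y\ge0$, we have $t/k\le1+y$ and $E_k(t)\ge\Lambda+\pi y/4$. So $[k,\infty)$ also contributes at most $Ce^{-2\Lambda}$.

In both cases $R\le Ce^{-\Lambda}$. By~(\ref{trivial.eq}), there is no alternative with $V_k(p)>1/k$. Hence Procedure {\bf LS} achieves the separation $\min\{3R,1/k\}\le Ce^{-L}$.

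\paragraph{Lower bound when $L\ge k^{1/4}$ or $k$ is bounded}
We use Proposition~\ref{R.pr} and the inequality $E_{k-1}\ge E_k$. If $\Lambda<kx_c$, then $(\pi T-\log n)/2=\Lambda=E_k(T)$, so $G(T)=-\Lambda$. Otherwise $(\pi k-\log n)/2=2kx_c-\Lambda\le E_k(k)$, so $G(k)=-\Lambda$. Theorem~\ref{lower.th} now gives $\rho^*\ge ck^{-C}e^{-L}$. This proves the lower bound if $L\ge k^{1/4}$, or if $k$ is at most an absolute constant $k_0$.

\paragraph{Lower bound in the remaining case}
Let $\log(k+1)\le L\le k^{1/4}$ and $k>k_0$, with $k_0$ large. We can no longer afford to lose a power of $k$. We choose $g$ close to a polynomial of low degree, so that $\Pi_k\delta$ is concentrated on $O(L^3)$ coordinates.

\medskip\noindent{\it Step 1: the interval.}
Now let $T\in[0,k]$ satisfy $E_k(T)=L$. Since $\Lambda\le L$,
\begin{equation}\label{logn.eq}
\log n\le\pi T-2L .
\end{equation}
Put $\omega=\sqrt{k/L}\ge k^{3/8}$. On $[0,k]$ we have
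\begin{equation}\label{quad.eq}
\frac{\pi t^2}{8k}\le E_k(t)\le\frac{t^2}{2k},
\end{equation}
so $L\omega\le T\le2L\omega$. Let $t_0=T+4\omega$ and $J=[t_0-3\omega,t_0+3\omega]$. For $t\in J$ we have $L\omega\le t\le9L\omega$ and $0\le E_k(t)-L\le7\omega t/k\le63$. By~(\ref{asy.eq}),
\begin{equation}\label{J.eq}
P_k(t)w(t)\asymp\omega^{-1}e^{-2L}\qquad(t\in J).
\end{equation}

\medskip\noindent{\it Step 2: the polynomial.}
Let $s=\lceil L\rceil$, let $\nu$ be the least odd integer with $\nu\ge30sL$, and let $B=\nu\omega$. Then $J\subset[0,B/2]$, and $B\le Ck^{7/8}\le k$ if $k_0$ is large. Consider the Dirichlet-type kernel
\[
K(x)=\frac\omega x\,\sin\big(\nu\arcsin(x/B)\big)=\pm\frac\omega x\,\mathsf T_\nu(x/B),
\]
where $\mathsf T_\nu$ is the Chebyshev polynomial. It is an even polynomial of degree $\nu-1$, and
\begin{align*}
|K(x)|&\le\min\{1,\omega/|x|\}&&(|x|\le B),\\
|K(x)|&\le(2|x|/B)^\nu&&(|x|\ge B),\\
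K(x)&\ge1-x^2/(2\omega^2)&&(|x|\le\omega).
\end{align*}
For the last bound, put $\vartheta=\arcsin(|x|/B)\le\pi|x|/(2B)$ and note that $K(x)=\sin(\nu\vartheta)/(\nu\sin\vartheta)\ge1-(\nu\vartheta)^2/6$. Define
\[
F(t)=K(t-t_0)^{2s}+K(t+t_0)^{2s},\qquad g=F\,\mathbf 1_J .
\]
Then $F$ is an even polynomial of degree less than $2s\nu$. We have $0\le g\le2$, and $g(t)\ge3/4$ when $|t-t_0|\le\omega/(2\sqrt s)$. By~(\ref{asy.eq}) and~(\ref{J.eq}),
\begin{equation}\label{three.eq}
\begin{gathered}
\int gP_kw\ge cL^{-1/2}e^{-2L},\qquad\int g^2P_kw\le Ce^{-2L},\\
\int g^2w\le Ck\,e^{-\pi(T+\omega)} .
\end{gathered}
\end{equation}

On $[0,B/2]\setminus J$ we have $F\le2\cdot9^{-s}$. For $t=yB/2$ with $y\ge1$, we have $F(t)\le2(2y)^{2s\nu}\le2e^{2s\nu y}$. For the same $t$, the convexity of $E_k$ and~(\ref{quad.eq}) give
\[
2E_k(t)\ge2yE_k(B/2)\ge\frac{\pi\nu^2y}{16L}\ge5s\nu y .
\]
Using $\int P_kw=1$ and~(\ref{asy.eq}), we deduce that
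\begin{equation}\label{approx.eq}
\int(F-g)^2P_kw\le4\cdot81^{-s}+C\nu^2\int_1^\infty ye^{-s\nu y}dy\le Ce^{-4L}.
\end{equation}

\medskip\noindent{\it Step 3: the perturbation.}
Let $\delta$ be associated with $g$ by Lemma~\ref{pert.le}, and let $\theta=\Pi_k\delta$. For $\ell\ge s\nu$, the polynomial $\psi_\ell^k$ is orthogonal to $F$, so $\theta_\ell=\int(g-F)\psi^k_\ell P_kw$. Bessel's inequality, (\ref{three.eq}) and~(\ref{approx.eq}) give
\[
\sum_{\ell<s\nu}\theta_\ell^2\le Ce^{-2L},\qquad\sum_{\ell\ge s\nu}\theta_\ell^2\le Ce^{-4L}.
\]
We have $\sum_\ell\min\{1,2k^2/(k+\ell)\}^2\le4k^2$ and $k\le e^L$. So~(\ref{l1.eq}) and the Cauchy--Schwarz inequality yield
\[
\|\Pi_k(\chi\delta)\|_1\le C\sqrt{s\nu}\,e^{-L}+Cke^{-2L}\le C_1L^{3/2}e^{-L}
\]
for an absolute constant $C_1$. By~(\ref{signal.eq}) and~(\ref{three.eq}), $\nabla^k(\chi\delta)_0\ge cL^{-1/2}e^{-2L}$. After multiplying $\delta$ by a positive factor not exceeding $e^L/(C_1L^{3/2})$, we may thus assume that
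\[
\|\Pi_k(\chi\delta)\|_1\le1,\qquad\nabla^k(\chi\delta)_0=\rho_0:=c_1L^{-2}e^{-L},
\]
where $c_1\in(0,1]$ is an absolute constant. In particular $\rho_0\le1/(k+1)$. By~(\ref{bessel.eq}), (\ref{logn.eq}) and~(\ref{three.eq}), the rescaled sequence satisfies
\[
n\|\delta\|^2\le Ck\,e^{-\pi\omega}\le(40k^2)^{-2}
\]
if $k_0$ is large, since $\omega\ge k^{3/8}$.

\medskip\noindent{\it Step 4: the two hypotheses.}
Let
\[
v=v^0+Q_1^k+\sum_{\ell=1}^{m-1}\big|(\Pi_k(\chi\delta))_\ell\big|\,Q^k_\ell .
\]
This sequence is $k$-monotone and supported in $\{0,\ldots,m-1\}$. It satisfies $v\ge v^0$, $\nabla^kv_0=0$ and $\|v\|_1\le3+\log m\le CL$. The difference $\nabla^k(v-\chi\delta)_\ell$ equals $-\rho_0$ for $\ell=0$, is at least $1/(k+1)$ for $\ell=1$, and is nonnegative for $\ell\ge2$. All its tail sums are therefore nonnegative, which means that $v-\chi\delta$ is $(k-1)$-monotone. Lemma~\ref{two.le} gives $\rho^*\ge cL^{-3}e^{-L}$. \qed

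\subsection{Proof of Corollary~\ref{size.co}}

Let $x=\log(1/\rho)\ge a\log k$. Since $k\Phi(x/k)\ge2x\to\infty$, bounded additive terms in $\log d$ are negligible. Since $\Phi$ is increasing and concave with $\Phi(0)=0$, the ratio $\Phi(\lambda y)/\Phi(y)$ lies between $1$ and $\lambda$ for all $\lambda,y>0$.

By Theorems~\ref{power.th} and~\ref{sharp.th}, Procedure {\bf LS} has the required power once $\Lambda\ge x+C$. This holds once $\log n\ge(1+C/x)\,k\Phi(x/k)$, which proves the upper bound.

Conversely, take $d=\max\{d^*(k,\rho),\lceil\log(1/(\alpha\beta))\rceil\}$. Then $n\ge1$ and $\rho\ge\rho^*_{k-1,k}\ge ce^{-L}L^{-C}$. Hence $L\ge(1-o(1))x$. As $a>1$, this exceeds $\log(k+1)$ for large $k$, and so $L=\Lambda$. Therefore $\log n=k\Phi(L/k)\ge(1-o(1))\,k\Phi(x/k)$. \qed

\subsection{Proof of Theorem~\ref{N.th}}

In this proof $n=N/(1+\sqrt{\log(1/\alpha)})^2$, $\varepsilon=n^{-1/2}$, and $f_j=S_j/N$ for $j\ge0$. The Cauchy--Schwarz inequality gives $1=(\int P_kw)^2\le(n+1)R^2$. Hence $n\ge8$ and $\varepsilon\le\min\{2R,1/2\}$. By~(\ref{conc.eq}), it suffices to argue on the event $\|f-p\|\le\varepsilon$.

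Put $u_j=(1-f_0)\widetilde p_j^{\,+}$ for $j\ge1$, with $u_j=0$ if $D=0$. Define $u_0$ by $\nabla^ku_0=0$. Then $u$ is $k$-monotone and
\[
\widetilde N/N=\|u\|_1=1+u_0-f_0 .
\]
Let $p^+_j=p_j/(1-p_0)$ for $j\ge1$, and let $\|\cdot\|_+$ be the $\ell^2$ norm over $j\ge1$. We have $\|(1-f_0)p^+-p\|_+\le|f_0-p_0|\le\varepsilon$. Projection on a convex set containing $p^+$ does not increase the distance to $p^+$, so
\[
\|u-(1-f_0)p^+\|_+\le\|f-(1-f_0)p^+\|_+\le2\varepsilon .
\]
Thus $\|u-p\|_+\le3\varepsilon$.

Let $x=u_0-p_0$, with positive and negative parts $x_+$ and $x_-$. The sequences $u+x_-e_0$ and $p+x_+e_0$ are $k$-monotone, agree at $0$, and have mass at most $1+|x|+\varepsilon$. Their $k$th differences at $0$ differ by $|x|$. Lemma~\ref{stab.le} with $h=k-1$ gives
\[
|x|\le R\big(3+\sqrt2\,(3/2+|x|)\big).
\]
Since $R\le1/3$, we get $|x|\le10R$. Finally, $|\widetilde N/N-1|\le|x|+\varepsilon\le12R$. \qed

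\end{document}
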